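\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\En}{\mathcal E}
\newcommand{\Rs}{\mathcal R}
\newcommand{\df}{\operatorname{def}}
\newcommand{\FS}{F_{\mathrm{Simes}}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\begin{document}

\title{Exploring a batch conformal prediction set one label at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $m$ unlabeled examples and $K$ classes, the Simes batch prediction set is a collection of label vectors that contains the true one with probability at least $1-\alpha$. It is usually too large to list. We ask whether it can be explored by the simplest random walk, which relabels one example at a time and refuses to leave the set. We prove that this walk mixes in time $(mK)^{O(\log m)}$ for every array of $p$-values. Moreover, for any score and any data distribution, with probability at least $1-(1+\delta)\alpha$ the set covers the truth and the walk mixes in time $(mK)^{O(1+\log\log(2K+1)+\log(1/\delta))}$, which is polynomial in $m$. This also holds under label shift. By contrast, the same walk can need exponential time on the median Simes set. We further show that the exact size of the Simes set is \#P-hard to compute, already for two classes, while its exact class-count bounds can be computed in time $O(Km\log m)$ for all $K$. The existing shortcut for these bounds is quadratic in $m$ and in general conservative.
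\end{abstract}

\section{Introduction}

Split conformal prediction turns a pre-trained classifier and a calibration sample into prediction sets with distribution-free coverage \citep{VGS}. When a batch of examples must be labeled jointly, the prediction set is a collection of label vectors \citep{Vovk}. \citet{GHRS} showed that the Simes test yields a valid batch prediction set that is never larger than Bonferroni's. The improved set is no longer a product, and this paper is about its shape.

Formally, let $(X_j,Y_j)_{j\in[n]}$ be the calibration sample, with labels in $[K]=\{1,\dots,K\}$, and let $X_{n+1},\dots,X_{n+m}$ be the batch, with unknown label vector $Y$. We assume $m,K\ge2$. Given non-conformity scores $S_k(x)$, the conformal $p$-values are
\[
p_i^{(k)}=\frac{1+\sum_{j\in J_k}\ind{S_{Y_j}(X_j)\ge S_k(X_{n+i})}}{|J_k|+1},\qquad i\in[m],\ k\in[K].
\]
In the \emph{iid model}, $J_k=[n]$. In the \emph{conditional model}, the batch labels are fixed, the examples are independent and identically distributed within each class, and $J_k=\{j\in[n]:Y_j=k\}$. For $y\in[K]^m$, let $p_{(1)}(y)\le\dots\le p_{(m)}(y)$ be the sorted values of $(p_i^{(y_i)})_{i\in[m]}$. The Simes batch prediction set at level $\alpha\in(0,1)$ is
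\[
\C=\{y\in[K]^m:\FS(y)>\alpha\},\qquad \FS(y)=\min_{\ell\in[m]}\ m\,p_{(\ell)}(y)/\ell .
\]
If the scores $S_{Y_j}(X_j)$, $j\in[n+m]$, have no ties almost surely, then in both models \citep[Theorem~2.2]{GHRS}
\begin{equation}\label{cover}
\mathbb P(\FS(Y)>u)\ge1-u\qquad\text{for all }u\in(0,1).
\end{equation}

In the iid model, any valid batch prediction set has expected size exponential in $m$ as soon as the labels are noisy \citep{Behboodi}. \citet{GHRS} leave open how to compute with such a set or summarize it. A user can always start from the most credible label vector and try random changes of one label, keeping those that stay in $\C$. This raises a question that we have not seen asked: \emph{does this walk quickly reach a typical element of $\C$, or can $\C$ consist of large regions joined by narrow passages?}

We obtain the following results. The main one, Theorem~\ref{th:mix}, shows that the Simes set never has an exponentially narrow passage. The bound is polynomial in $m$ when the set stays nonempty at a slightly higher level, so that \eqref{cover} turns into a distribution-free guarantee on running time (Corollary~\ref{cor:stat}). This is not a general property of monotone combining functions, since it fails for median Simes (Proposition~\ref{prop:median}). We also settle the complexity of the two summaries reported by \citet{GHRS}. The class-count bounds can be computed exactly in near-linear time (Theorem~\ref{th:bounds}), and the size is \#P-hard (Theorem~\ref{th:hard}). Proofs are in the appendix.

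Table~\ref{tab} gives a small example. Bonferroni's set has nine elements, and the Simes set consists of $(2,2,1)$, $(2,2,2)$, $(2,2,3)$, $(2,3,1)$ and $(2,3,2)$. Hence at most one example is in class~$1$, whereas the shortcut of \citet{GHRS} returns the upper bound $2$.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc|ccc}
\toprule
$i$ & $p_i^{(1)}$ & $p_i^{(2)}$ & $p_i^{(3)}$ & $d(i,1)$ & $d(i,2)$ & $d(i,3)$\\
\midrule
1 & 0.02 & \textbf{0.08} & 0.03 & 0 & 1 & 0\\
2 & 0.07 & \textbf{0.40} & 0.12 & 1 & 3 & 2\\
3 & \textbf{0.50} & 0.20 & 0.13 & 3 & 3 & 2\\
\bottomrule
\end{tabular}
\caption{A toy batch and its deadlines \eqref{deadline} for $\alpha=0.15$. Top labels are in bold.}\label{tab}
\end{table}

We end with related work. We observe in \S~\ref{sec:deadlines} that $\C$ is the set of common bases of two matroids. The recent algorithms of \citet{OpenAI} and \citet{ChenLiu} therefore approximate $|\C|$ in randomized polynomial time. Their Markov chains run on enlarged, weighted state spaces, and those results do not answer our question: single exchanges need not even connect the common bases of two matroids, as perfect matchings show. Our proof does use the transport construction of \citet[\S~4]{OpenAI}, which rests on the Lorentzian polynomials of \citet{BH}. That construction passes through label vectors outside $\C$. Our new steps remove these vectors, by a random repair that exploits the linear Simes thresholds and by a bisection of the $p$-value axis, in the spirit of block arguments for spin systems \citep{Martinelli}. The greedy rule in Theorem~\ref{th:bounds} is a classical one for packing intervals \citep[see][]{Adamy}; what is new there is the reduction to it. Theorem~\ref{th:hard} uses counting modulo primes, as in \citet{Valiant} and \citet{BW}.

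\section{Exact computation with the Simes batch prediction set}

\subsection{Deadlines}\label{sec:deadlines}

Define the \emph{deadline} of label $k$ for example $i$ by
\begin{equation}\label{deadline}
d(i,k)=\#\{\ell\in[m]:p_i^{(k)}>\alpha\ell/m\}.
\end{equation}
For $S\subseteq\Omega:=[m]\times[K]$ and integers $\ell\ge0$, put
\[
N_S(\ell)=\#\{e\in S:d(e)\le\ell\},\qquad \df(S)=\max_{\ell\ge0}\,(N_S(\ell)-\ell).
\]
We identify $y$ with the set $\{(i,y_i):i\in[m]\}$. The condition $p_{(\ell)}(y)>\alpha\ell/m$ says that the $\ell$-th smallest deadline in $y$ is at least $\ell$. Therefore
\begin{equation}\label{feasible}
\C=\{y\in[K]^m:N_y(\ell)\le\ell\text{ for all }\ell\ge0\}.
\end{equation}
The sets with $\df(S)=0$ are the sets of unit jobs that can all meet their deadlines. They are the independent sets of a matroid, with rank function $|S|-\df(S)$ \citep{Lawler}. The requirement of one label per example gives a second matroid, and a nonempty $\C$ is the set of their common bases.

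Let the \emph{top label} $\hat y_i$ maximize $p_i^{(k)}$ over $k$, and put $D_i=d(i,\hat y_i)$. We number the examples by increasing $p_i^{(\hat y_i)}$, so that $D_1\le\dots\le D_m$. For $R\subseteq[m]$, let $y^R$ be $y$ with the labels in $R$ \emph{reset} to the top ones, and write $y^i=y^{\{i\}}$. Resets preserve $\C$, so every element of $\C$ is joined to $\hat y$ by single-label changes inside $\C$. The \emph{credibility} of the batch is
\[
q=\max_y\FS(y)=\FS(\hat y).
\]
The set $\C$ is nonempty exactly when $q>\alpha$.

\subsection{Exact bounds}

Fix sets $A_1,\dots,A_m\subseteq[K]$ and let $T(y)=\#\{i:y_i\in A_i\}$. Taking all $A_i=\{k\}$ gives the count of class $k$. Other choices give, for instance, the number of errors of a classifier on the batch.

Consider the following algorithm. Start from $y=\hat y$. For $i=1,\dots,m$ in turn, if $A_i$ is nonempty and does not contain $\hat y_i$, let $k_i$ maximize $p_i^{(k)}$ over $k\in A_i$, and set $y_i=k_i$ if this keeps $y$ in $\C$. Return $T(y)$.

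\begin{theorem}\label{th:bounds}
If $\C\ne\emptyset$, the algorithm returns $\max_\C T$. Applied to the complements of the $A_i$, it returns $m-\min_\C T$. Every integer between $\min_\C T$ and $\max_\C T$ is attained. The exact lower and upper bounds for all $K$ class counts are obtained in total time $O(Km\log m)$.
\end{theorem}

The proof is in \S~\ref{pf:bounds}. For comparison, the shortcut of \citet{GHRS} takes time $O(Km^2)$, and is shown there to be exact for $K=2$ with probability scores.

\begin{remark}
The Storey Simes set replaces the factor $m$ in $\FS$ by $(1+\#\{i:p_i^{(y_i)}\ge\lambda\})/(1-\lambda)$. It is the union over $r=0,\dots,m$ of the sets \eqref{feasible} with deadlines
\[
d_r(i,k)=\#\big\{\ell\in[m]:p_i^{(k)}>\alpha\ell(1-\lambda)/(1+r),\text{ and }p_i^{(k)}\ge\lambda\text{ if }\ell>m-r\big\}.
\]
Its exact bounds therefore cost $m+1$ times as much.
\end{remark}

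\subsection{Exact size}

\begin{theorem}\label{th:hard}
Fix a rational $\alpha\in(0,1)$. Computing $|\C|$ from the conformal $p$-values of an arbitrary score is \#P-complete under Turing reductions, even for $K=2$ and $q=1$.
\end{theorem}

The proof is in \S~\ref{pf:hard}. For $K=2$, the number $2^{-m}|\C|$ is the acceptance probability of the Simes test for independent $p$-values that are each uniform on two points. Thus the exact power of the Simes test is \#P-hard, and so is the joint distribution function of the order statistics of independent two-point variables. The latter is a sum of permanents by the formula of \citet{BB}, and \citet{Glueck} give faster methods when there are few distinct distributions.

\section{Method using a random walk}

\subsection{The relabeling walk}

From $y\in\C$, the \emph{relabeling walk} draws $(i,k)$ uniformly in $[m]\times[K]$ and sets $y_i=k$ if the result is in $\C$. Otherwise it stays at $y$. It is reversible for the uniform distribution on $\C$.

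For $\A\subseteq[K]^m$ and a function $f$ with average $\bar f$ on $\A$, let
\[
\V_\A(f)=\sum_{y\in\A}(f(y)-\bar f)^2,\qquad \En_\A(f)=\sum_{\{y,y'\}}(f(y)-f(y'))^2,
\]
where the second sum is over the pairs in $\A$ that differ in exactly one label. The relaxation time (inverse spectral gap) of the walk is $\tau=mK\sup_f\V_\C(f)/\En_\C(f)$, over nonconstant $f$; we set $\tau=1$ if $|\C|=1$.

Given $i$, the transition matrix has $r\times r$ diagonal blocks $\mathbf 1\mathbf 1^{\mathsf T}/K+(1-r/K)I$ with $r\le K$, so the walk has no negative eigenvalue. Since $|\C|\le K^m$, it is within total variation distance $\eta$ of uniform after $\tau(m\log K+\log(1/\eta))$ steps, from any starting point.

\subsection{Mixing on the Simes batch prediction set}

\begin{theorem}\label{th:mix}
For any array of $p$-values with $q>\alpha$,
\[
\tau\le(mK)^{11+8\lceil\log_2h\rceil},\qquad\text{where }\ h=\min\{m,\lceil\kappa\rceil\},\quad \kappa=\frac{\log(2K+1)}{\log\big((\alpha+q)/(2\alpha)\big)}.
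\]
\end{theorem}

The proof is in \S~\ref{pf:mix}. The bound can be read off the data, and it is always $(mK)^{O(\log m)}$.

\begin{corollary}\label{cor:stat}
Let $\delta\in(0,1]$ with $(1+\delta)\alpha<1$. In both the iid and the conditional model, for any score without ties and any data distribution, with probability at least $1-(1+\delta)\alpha$,
\[
Y\in\C\qquad\text{and}\qquad\tau\le(mK)^{11+8\log_2(5\delta^{-1}\log(2K+1))}.
\]
\end{corollary}

\begin{proof}
By \eqref{cover}, $q\ge\FS(Y)>(1+\delta)\alpha$ with that probability. Then $\kappa\le2.5\,\delta^{-1}\log(2K+1)$, because $\log(1+\delta/2)\ge0.4\,\delta$.
\end{proof}

\begin{remark}
The walk also estimates $|\C|$. Let $\C_i=\{y\in\C:y_j=\hat y_j\text{ for }j\le i\}$. This is the Simes set obtained by setting the other $p$-values of the first $i$ examples to $\alpha/m$, which leaves $q$ unchanged. Resetting label $i$ shows that $|\C_i|/|\C_{i-1}|\ge1/K$. These $m$ ratios can thus be estimated by sampling, and their product is $1/|\C|$ \citep{JVV}.
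\end{remark}

\subsection{A bottleneck in the median Simes batch prediction set}

For even $m$, the median Simes set of \citet{GHRS} consists of the $y$ such that
\begin{equation}\label{median}
p_{(\ell)}(y)>\alpha\ell\,\frac{1-p_{(m/2)}(y)}{m/2+1}\qquad\text{for all }\ell\in[m].
\end{equation}
It is also preserved by resets, and hence connected.

\begin{proposition}\label{prop:median}
Let $K=2$, let $\alpha\le1/2$ be rational and let $m$ be a multiple of $30$. There are conformal $p$-values for which the relabeling walk on the median Simes set has relaxation time at least $(27/16)^{m/30}$.
\end{proposition}

The proof is in \S~\ref{pf:median}.

\section{Discussion}

The Simes batch prediction set can be used without being listed. Its count bounds require one greedy pass per bound, and its typical elements are reached by local moves. Uniform samples describe the set; they are not a posterior distribution for $Y$.

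The exponents in Theorem~\ref{th:mix} are too large to serve as a practical stopping rule, and we report no numerical experiments. As a way of approximating $|\C|$, the walk is simpler than the general matroid algorithms, but its worst-case guarantee is weaker. We do not know whether $\tau$ is bounded by one polynomial in $m$ and $K$ for all inputs, including those where $q$ barely exceeds $\alpha$.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:bounds}}\label{pf:bounds}

Raising a deadline preserves \eqref{feasible}. Hence some maximizer of $T$ is obtained from $\hat y$ by switching a set $O$ of examples to their labels $k_i$. Switching $i$ adds one to $N_y$ on the interval $I_i=[d(i,k_i),D_i)$. Call $O$ feasible if the resulting vector is in $\C$. Subsets of feasible sets are feasible.

Let $\Gamma$ be the set switched by the algorithm. Among the feasible sets of maximum size, choose $O$ that agrees with $\Gamma$ on the longest initial segment of $[m]$. Suppose that they first disagree at $i$. If $i\in O$, the algorithm would have switched $i$, so $i\in\Gamma\setminus O$.

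The set $O\cup\{i\}$ violates some constraints. These all lie in $I_i$ and are exceeded by exactly one. Let $\ell$ be the first. Since $\Gamma\cap[i]$ is feasible, some $j\in O$ with $j>i$ has $\ell\in I_j$. As $D_j\ge D_i$, the interval $I_j$ contains all the violated constraints. Then $(O\cup\{i\})\setminus\{j\}$ is feasible and agrees longer with $\Gamma$, a contradiction. So $\Gamma=O$.

Taking complements replaces $T$ by $m-T$. Intermediate values are attained because $\C$ is connected by changes that move $T$ by at most one. Finally, a segment tree storing $\ell-N_y(\ell)$ tests and performs a switch in time $O(\log m)$, and the class counts need $2K$ passes. The two largest $p$-values of each example, computed once, provide the $k_i$ for the lower bounds. \qed

\subsection{Proof of Theorem~\ref{th:hard}}\label{pf:hard}

The problem is clearly in \#P. We reduce from counting the perfect matchings of a bipartite graph, which is \#P-complete \citep{Valiant}. Take a graph with vertices $1,\dots,V$, equal sides, no isolated vertex and $M$ edges. Its perfect matchings correspond to the orientations with in-degree $1$ at each left vertex and $\deg(v)-1$ at each right vertex $v$.

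Let $t_v$ be the sum of these prescribed in-degrees over $[v]$, so that $t_V=M$. For an orientation, let $o_v$ be the number of edges whose head is in $[v]$. We must count the orientations with $o_v=t_v$ for all $v$. There are at most $2^M$ of them. By the Chinese remainder theorem, it suffices to find their number modulo each of the first $M$ primes $\pi>M+1$, which have polynomial size.

\paragraph{The batch.} Put $r=\pi^2-2$. The \emph{levels} are the pairs $\lambda=(v,j)$ with $0\le j\le t_v$, in lexicographic order. A level is \emph{soft} if $j<t_v$. Let $s(\lambda)$ be the number of soft levels before $\lambda$, and define
\[
c(v,j)=r\,s(v,j)+\begin{cases}2\pi-2+j&\text{if }j<t_v,\\ t_v&\text{if }j=t_v.\end{cases}
\]
Since $r\ge2\pi-2\ge M$, the function $c$ is nondecreasing.

Each edge $\{u,v\}$ gives one example, whose two labels have levels $(u,0)$ and $(v,0)$. Its label specifies the head of the edge. Each soft level $\lambda$ gives $r$ examples, whose two labels have level $\lambda$ and the next level. This makes $m_0=M+r\sum_vt_v=\max c$ examples.

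Let $B$ be the smallest power of $\pi$ with $B\ge m_0/\alpha$, and let $m=m_0+B$. Give a label of level $\lambda$ the deadline $B+c(\lambda)$. Add $B$ padding examples, each with the two deadlines $B$ and $m$.

We realize deadline $m$ by the $p$-value $1$, and a deadline $d<m$ by a $p$-value in $(\alpha d/m,\alpha(d+1)/m]$. When $|J_k|+1\ge m/\alpha$, this interval contains a multiple of $1/(|J_k|+1)$, so these are the conformal $p$-values of a suitable score. In $\hat y$, the padding examples have $p$-value $1$, and the other $m_0$ have $p$-values above $\alpha B/m\ge m_0/m$. Hence $q=1$.

\paragraph{Counting modulo $\pi$.} Let $x$ be the number of padding examples that take deadline $B$. Since $\pi$ divides $\binom Bx$ for $0<x<B$, only $x=0$ and $x=B$ contribute. For $x=0$ there is no constraint on the other examples. For $x=B$, \eqref{feasible} says that for each $\lambda$, at most $c(\lambda)$ of them take a level $\le\lambda$.

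For $\lambda=(v,j)$, the number that do so is $o_v+r\,s(\lambda)+x_\lambda$. Here $x_\lambda$ counts the examples created for $\lambda$ that take level $\lambda$, and $x_\lambda=0$ if $\lambda$ is not soft. With $\varphi(a)=\sum_{x=0}^a\binom rx$, we obtain
\begin{equation}\label{modp}
|\C|\equiv2^{m_0}+\sum_{\substack{\text{orientations with}\\ o_v\le t_v\text{ for all }v}}\ \prod_v\prod_{j=0}^{t_v-1}\varphi(2\pi-2+j-o_v)\pmod\pi .
\end{equation}
All arguments of $\varphi$ lie in $[0,\pi^2)$. As power series modulo $\pi$, $(1+X)^r=(1+X^{\pi^2})(1+X)^{-2}$. In that range we thus have $\binom rx\equiv(-1)^x(x+1)$, and so
\[
\varphi(a)\equiv(-1)^a(\lfloor a/2\rfloor+1)\pmod\pi .
\]
If $o_v<t_v$ for some $v$, the factor with $j=o_v$ is $\varphi(2\pi-2)\equiv0$. Otherwise all the arguments lie in $[0,2\pi-3]$, and the product is a known nonzero residue that does not depend on the orientation. So \eqref{modp} determines the number of perfect matchings modulo $\pi$. \qed

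\subsection{Proof of Theorem~\ref{th:mix}}\label{pf:mix}

The proof uses Lemmas~\ref{lem:cells} and~\ref{lem:repair}, with the notation introduced for them in \S~\ref{sec:tech}. We first bound the variation of a function within short windows of deadlines, and then merge the windows in pairs. Fix $f:\C\to\mathbb R$ and write $E=\En_\C(f)$.

\paragraph{Windows.} Let $0\le a<b\le m$ be integers. Call $y,y'\in[K]^m$ equivalent if, for every $i$ with $y_i\ne y'_i$, both $d(i,y_i)$ and $d(i,y'_i)$ lie in $(a,b]$. Equivalent vectors have the same value of $N_y(\ell)$ for $\ell\le a$ and for $\ell\ge b$. An \emph{$(a,b]$-class} is a nonempty intersection of $\C$ with an equivalence class. Let $V(a,b)$ be the sum of $\V_\D(f)$ over all $(a,b]$-classes $\D$. Then $V(0,m)=\V_\C(f)$.

The class $\D$ of $y\in\C$ is itself of the form \eqref{feasible}. To see this, keep only the examples with $d(i,y_i)\in(a,b]$. Subtract $N_y(a)$, which is at most $a$, from their deadlines in $(a,b]$, and set their other deadlines to $0$. For this smaller array, the relaxed set $\D^+$ lies in the equivalence class of $y$. It also lies in
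\[
\C_{a,b}=\{z\in[K]^m:N_z(\ell)\le\ell+\ind{a<\ell<b}\text{ for all }\ell\ge0\}.
\]
In particular, the sets $\D^+$ of different classes are disjoint subsets of $\C_{a,b}$.

\paragraph{Short windows.} Partition $(0,m]$ into at most $h$ windows $(a,b]$ with $(b/(a+1))^\kappa\le m$. If $h=m$, take windows of length one. Otherwise $h\ge\kappa$, and the endpoints $0$ and $\lfloor m^{i/h}\rfloor$, $i\in[h]$, will do.

For such a window, let $\tilde f$ be the extension given by Lemma~\ref{lem:repair}. Apply Lemma~\ref{lem:cells} to $\tilde f$ on each class, with singleton cells; values outside $\D^+$ play no role. Summing over the classes gives
\begin{equation}\label{leaf}
V(a,b)\le4m^3K^4\,\En_{\C_{a,b}}(\tilde f)\le8m^4K^5(1+m^2K)^2E\le11\,m^8K^7E.
\end{equation}

\paragraph{Merging two windows.} Let $a<c<b$, and suppose that $V(a,c)$ and $V(c,b)$ are at most $\Lambda E$, with $\Lambda\ge1$. In the array of an $(a,b]$-class $\D$, divide the labels of each example into at most two cells: those whose original deadline is in $(c,b]$, and the rest. These cells are separated. Let $g(y)$ be the average of $f$ over the elements of $\D$ that have the same cells as $y$, or $0$ if there are none. Doing this for every class defines $g$ on $\C$. Put $U=\sum_{y\in\C}(f(y)-g(y))^2$.

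Once the class and the cells are fixed, the constraints with $a<\ell<c$ involve only the examples in the lower window. Those with $c<\ell<b$ involve only the examples in the upper window, and all others hold automatically. So the corresponding subset of $\C$ is a Cartesian product. Its fibers are $(a,c]$-classes in one direction and $(c,b]$-classes in the other, and each such class occurs exactly once as a fiber. Subadditivity of the variance on a product space gives
\[
U\le V(a,c)+V(c,b)\le2\Lambda E.
\]

Within the array of $\D$, write $g(y)-g(y^t)=(g-f)(y)+(f(y)-f(y^t))+(f-g)(y^t)$. The map $y\mapsto y^t$ sends $\D$ to itself and is at most $K$-to-one. Hence $\sum_\D\Rs_\D(g)\le3(mU+E+mKU)$. By the separated case of Lemma~\ref{lem:cells},
\[
V(a,b)=U+\sum_\D\V_\D(g)\le U+12m^3K^4\big(m(K+1)U+E\big)\le43\,m^4K^5\Lambda E\le(mK)^8\Lambda E.
\]

Starting from \eqref{leaf}, at most $\lceil\log_2h\rceil$ rounds of merging produce the window $(0,m]$. Therefore $\tau\le11\,m^9K^8(mK)^{8\lceil\log_2h\rceil}$. The theorem follows since $11\le m^2K^3$. \qed

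\subsection{Proof of Proposition~\ref{prop:median}}\label{pf:median}

Let $m=30r$ and $\eta=1/(2m+4)$. Take $12r+1$ examples with $p$-values $(\alpha/(m+2),1-\eta)$, then $4r$ with $(1/2,1-\eta)$, and $14r-1$ with $(1/2,1/2)$. These numbers are rational, so they are conformal $p$-values for a suitable score and calibration size. Let $x_1$ and $x_2$ count the examples that take label $1$ in the first and second groups.

If $x_1+x_2\le r$, then $p_{(m/2)}=1-\eta$. All thresholds in \eqref{median} are below $\alpha/(m+2)$, so $y$ is accepted. If $x_1+x_2>r$, then $p_{(m/2)}\le1/2$. In that case \eqref{median} fails at $\ell=1$ when $x_1\ge1$, and holds for all $\ell$ when $x_1=0$.

So the median Simes set is the disjoint union of $\A=\{x_1=0,\ x_2>r\}$ and $\A'=\{x_1+x_2\le r\}$. Drop the common factor $2^{14r-1}$ from all counts. Then $|\A|\ge16^r/2$ and $|\A'|\ge\binom{16r}{r}\ge16^r$, so the indicator $f$ of $\A$ has $\V(f)\ge16^r/4$. The number of adjacent pairs between $\A$ and $\A'$ is $\En(f)=3r\binom{4r}r\le3r(256/27)^r$. Hence $2m\V(f)/\En(f)\ge(27/16)^r$. \qed

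\section{Technical results}\label{sec:tech}

Lemmas~\ref{lem:sign}--\ref{lem:cells} concern any array of nonnegative integer deadlines, with $m\ge1$ and $K\ge2$, for which the set $\C$ in \eqref{feasible} is nonempty. Top labels then maximize the deadline, and the examples are numbered so that $D_1\le\dots\le D_m$. For $0<\varepsilon\le1$ and disjoint nonempty sets $G_1,\dots,G_m\subseteq\Omega$, define the weight
\[
w(G_1,\dots,G_m)=\sum_{e_1\in G_1,\dots,e_m\in G_m}\varepsilon^{\df(\{e_1,\dots,e_m\})}>0 .
\]

We use the following facts from \citet[Theorems~2.10 and~4.10, Corollary~2.11]{BH}. For a matroid on $\Omega$ with rank function $\mathrm{rk}$, the polynomial $\sum_{A\subseteq\Omega}\varepsilon^{-\mathrm{rk}(A)}x_0^{|\Omega|-|A|}\prod_{e\in A}x_e$ is Lorentzian. Partial derivatives and nonnegative linear substitutions preserve this property. The Hessian of a Lorentzian quadratic has at most one positive eigenvalue.

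\begin{lemma}\label{lem:sign}
Let $G_1,\dots,G_{m+2}\subseteq\Omega$ be disjoint and nonempty. The matrix $H$ with zero diagonal and entries $H_{ij}=w((G_l)_{l\ne i,j})$ has at most one positive eigenvalue.
\end{lemma}

\begin{proof}
For $|S|=m$, the rank of $\Omega\setminus S$ in the dual of the deadline matroid is a constant minus $\df(S)$. Extracting the coefficient of $x_0^m$ shows that $\sum_{|S|=m}\varepsilon^{\df(S)}\prod_{e\notin S}x_e$ is Lorentzian. Differentiate it once in each $x_e$ with $e\notin\bigcup_lG_l$. Then set $x_e=\xi_l$ for $e\in G_l$, and differentiate $|G_l|-1$ times in each $\xi_l$. The sets $S$ that survive lie in $\bigcup_lG_l$ and meet each $G_l$ at most once. The result is a positive multiple of $\sum_{i<j}|G_i||G_j|H_{ij}\xi_i\xi_j$, whose Hessian is congruent to $H$.
\end{proof}

Now partition each row $\{i\}\times[K]$ into \emph{cells}. The \emph{top cell} is the one that contains $(i,\hat y_i)$, and example $i$ is \emph{split} if it has at least two cells.

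Fix an example $s$, a non-top cell $G$ of $s$, and a choice $\sigma$ of one cell for each example after $s$. Let $G'$ be the top cell of $s$. Let $z=(z_1,\dots,z_{s-1})$ range over the choices of cells for the examples before $s$, and put $z_{-1}=G'$ and $z_0=G$. The list $(z_{-1},z_0,z,\sigma)$ has $m+1$ members. For $-1\le i<s$, let $w_i(z)$ be its weight when $z_i$ is omitted. Put $Z=\sum_zw_{-1}(z)$ and $Z'=\sum_zw_0(z)$.

The next lemma is the recursion of \citet[\S~4]{OpenAI}, adapted from pairs of elements to cells. The ordering of the $D_i$ is what bounds its cost.

\begin{lemma}\label{lem:transport}
Let $u_{-1}=1/Z$ and $u_0=-1/Z'$. There are functions $u_t=u_t(z_1,\dots,z_t)$, $1\le t<s$, such that:
\begin{itemize}
\item[(i)] $\sum_{i=-1}^{s-1}u_iw_i(z)=0$ for every $z$;
\item[(ii)] $\sum_{z_t}u_t=0$ for $t\ge1$, and in particular $u_t=0$ if $t$ is not split;
\item[(iii)] $\sum_z\sum_iu_i^2w_i(z)\le mK/Z$.
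\end{itemize}
\end{lemma}

\begin{proof}
Define recursively
\[
J_t=\sum_{z_{t+1},\dots,z_{s-1}}\ \sum_{i<t}u_iw_i(z),\qquad L_t=\sum_{z_{t+1},\dots,z_{s-1}}w_t(z),\qquad u_t=-J_t/L_t .
\]
Then $\sum_{z_{t+1},\dots,z_{s-1}}\sum_{i\le t}u_iw_i=0$, and this also holds for $t=0$. The case $t=s-1$ is (i). The case $t-1$ gives $\sum_{z_t}J_t=0$. Since $L_t$ does not depend on $z_t$, this proves (ii).

For (iii), fix a split $t$ and the cells $z_1,\dots,z_t$. Let $\bar z_t$ be the union of the other cells of $t$. For distinct $i,j<t$, let $v_{ij}(z)$ be the weight of the list when $z_i$ and $z_j$ are omitted and $\bar z_t$ is added. Apply Lemma~\ref{lem:sign} to the sets $z_{-1},\dots,z_t,\bar z_t$, the full rows $t+1,\dots,s-1$, and the cells in $\sigma$. Write $\bar t$ for the index of $\bar z_t$. Then, for distinct $i,j<t$,
\[
H_{ij}=\sum_{z_{t+1},\dots,z_{s-1}}v_{ij}(z),\qquad \sum_{i<t}u_iH_{i\bar t}=J_t,\qquad \sum_{i<t}u_iH_{it}=-J_t,\qquad H_{t\bar t}=L_t .
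\]
Let $\xi_i=u_i$ for $i<t$, $\xi_t=-J_t/L_t$, $\xi_{\bar t}=J_t/L_t$, and let $\xi$ vanish elsewhere. Then $(H\xi)_t=(H\xi)_{\bar t}=0$. So $\xi$ is $H$-orthogonal to the indicator of $\{t,\bar t\}$, on which the form $H$ is positive. Since $H$ has only one positive eigenvalue,
\[
0\ge\xi^{\mathsf T}H\xi=\sum_{i,j<t}u_iu_jH_{ij}+2J_t^2/L_t .
\]
Sum this over $z_1,\dots,z_t$. A term with $i<j$ and $j\ge1$ sums to zero by (ii), because neither $u_i$ nor $v_{ij}$ depends on $z_j$. What remains is
\[
\sum_zu_t^2w_t(z)\le\frac1{ZZ'}\sum_zv_{-1,0}(z).
\]
The set $\bar z_t$ has at most $K-1$ elements, with deadlines at most $D_t\le D_s$. Replacing one of them by $(s,\hat y_s)\in G'$ cannot increase $\df$. Hence $v_{-1,0}\le(K-1)w_0$, and the right-hand side is at most $(K-1)/Z$. In the same way $w_{-1}\le(K-1)w_0$, so $1/Z'\le(K-1)/Z$. The sum in (iii) is therefore at most $(1+s(K-1))/Z\le mK/Z$.
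\end{proof}

Define the relaxed set and the reset energy by
\[
\C^+=\{y:N_y(0)=0,\ N_y(\ell)\le\ell+1\text{ for all }\ell\},\qquad \Rs_\A(g)=\sum_{y\in\A}\sum_{t\in[m]}(g(y)-g(y^t))^2 .
\]
Both $\C$ and $\C^+$ are preserved by resets, so $\Rs_\A\le\En_\A$ for these two sets. Call the cells \emph{separated} if every deadline in a non-top cell is at most $D_t$ for every split example $t$.

\begin{lemma}\label{lem:cells}
If $g(y)$ depends only on the cells of $y$, then $\V_\C(g)\le4m^3K^4\,\Rs_{\C^+}(g)$. If the cells are separated, then $\V_\C(g)\le4m^3K^4\,\Rs_{\C}(g)$.
\end{lemma}

\begin{proof}
Let $\A=\C$ in the separated case, and $\A=\C^+$ otherwise. For $s,\sigma,G$ as above, let $n_G$ be the number of $y\in\C$ with cells $(G,\sigma)$ from position $s$ on, and let $\bar g_G$ be the average of $g$ over them. Define $n_{G'}$ and $\bar g_{G'}$ likewise. Resetting $s$ shows that $n_{G'}>0$ whenever $n_G>0$.

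Decompose the variance by revealing the cells in the order $m,\dots,1$. At each step, centering at $\bar g_{G'}$ instead of the conditional mean can only increase the sum of squares. Hence
\begin{equation}\label{decomp}
\V_\C(g)\le\sum_s\sum_\sigma\sum_{G\ne G':\,n_G>0}n_G(\bar g_G-\bar g_{G'})^2 .
\end{equation}

Fix one term. Let $F(z)$ be the value of $g$ on the cells $(z,G',\sigma)$. For $t\ge1$, let $z^t$ be $z$ with $z_t$ replaced by the top cell, and let $z^{-1}=z^0=z$. Let $I$ consist of $-1$, $0$ and the split examples before $s$. Let $j(z)$ maximize $w_j(z)$ over $j\in I$. For $t\ge1$, the product $w_t(z)F(z^t)$ does not depend on $z_t$. So Lemma~\ref{lem:transport}(i) and (ii) give
\[
\Delta:=\sum_zF(z)\Big(\frac{w_{-1}(z)}Z-\frac{w_0(z)}{Z'}\Big)=\sum_z\sum_{i\in I}u_iw_i(z)\big(F(z^i)-F(z^{j(z)})\big).
\]
Apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:transport}(iii). For $j=j(z)$, join $z^i$ to $z^j$ through $(z^i)^j=(z^j)^i$, and use $w_i\le w_j$. This yields
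\begin{equation}\label{Delta}
Z\Delta^2\le2mK\sum_z\sum_{i,j\in I}w_i(z)\big(F(z^i)-F((z^i)^j)\big)^2 .
\end{equation}

Now let $\varepsilon\to0$ in \eqref{Delta}. In the limit, the weights count sets with $\df=0$, and $Z=n_G$, $Z'=n_{G'}$. Let $\mu(z)$ be the number of $y\in\A$ with cells $(z,G',\sigma)$. We claim that $w_i(z)\le K\mu(z^i)$ for all $i\in I$.

For $i\le0$, this follows from $w_0\le\mu$ and $w_{-1}\le(K-1)w_0$. For a split $t$, take a set counted by $w_t(z)$, and replace its element $e\in G$ by $(t,\hat y_t)$. The result is a label vector with cells $(z^t,G',\sigma)$. It lies in $\C^+$, because only one deadline has changed and $D_t\ge1$. In the separated case it lies in $\C$, because $d(e)\le D_t$. This map is at most $K$-to-one, which proves the claim.

Let $R_\sigma$ be the part of $\Rs_\A(g)$ that comes from vectors with cells $\sigma$ after $s$. Each map $z\mapsto z^t$ is at most $K$-to-one, so \eqref{Delta} gives
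\[
n_G\Delta^2\le2mK\cdot K\big(2+(s-1)K\big)R_\sigma\le2m^2K^3R_\sigma .
\]
Also, $\bar g_G-\bar g_{G'}-\Delta$ is the average of $g(y)-g(y^s)$ over the $n_G$ vectors above. Hence
\[
n_G(\bar g_G-\bar g_{G'})^2\le(4m^2K^3+2)R_\sigma .
\]
There are at most $K-1$ choices of $G$, and $\sum_\sigma R_\sigma\le\Rs_\A(g)$ for each $s$. Substituting in \eqref{decomp} proves the lemma.
\end{proof}

The last lemma is specific to the Simes deadlines \eqref{deadline}. It uses $\kappa$ from Theorem~\ref{th:mix} and $\C_{a,b}$ from \S~\ref{pf:mix}.

\begin{lemma}\label{lem:repair}
Let $q>\alpha$ and $0\le a<b\le m$. Every $f:\C\to\mathbb R$ has an extension $\tilde f$ to $\C_{a,b}$ with
\[
\En_{\C_{a,b}}(\tilde f)\le2mK\Big(1+mK\Big(\frac b{a+1}\Big)^{\kappa}\Big)^2\En_\C(f).
\]
\end{lemma}

\begin{proof}
Put $\gamma=q/\alpha$, $\rho=(1+\gamma)/2>1$ and $\theta=\rho/\gamma<1$, so that $\rho^\kappa=2K+1$. By the definition of $q$, we have $p_j^{(\hat y_j)}\ge qj/m$. Therefore
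\begin{equation}\label{margin}
D_j+1\ge\gamma j\qquad\text{whenever }D_j<m .
\end{equation}

\emph{A random repair.} Start from $z\in\C_{a,b}$. While the current vector is outside $\C$, let $\ell$ be its first violated constraint. Then $a<\ell<b$, and exactly $\ell+1$ examples have a current deadline at most $\ell$. At least $\max\{1,(1-\theta)(\ell+1)\}$ of them have an index $j>\theta(\ell+1)$. Choose one of these uniformly and reset it.

We have $D_j>\ell$, either because $D_j=m$ or by \eqref{margin}. So after the reset, no constraint below $D_j$ is violated. If there is a next step, at constraint $\ell'$, then $D_j\le\ell'<b$, and \eqref{margin} gives $\gamma j\le\ell'+1\le b$. The next index therefore exceeds $\theta\gamma j=\rho j$. Since $(1-\theta)\gamma=\rho-1$, it takes any given value with probability at most
\[
\omega_j=1/\max\{1,(\rho-1)j\}.
\]
In particular, the indices increase and the repair stops.

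Let $\nu_z$ be the law of the set $R$ of indices that are reset, and put $\tilde f(z)=\sum_R\nu_z(R)f(z^R)$. This extends $f$. Let $\nu(R)=\max_z\nu_z(R)$ and $W=\sum_R\nu(R)K^{|R|}$.

\emph{Bound on $W$.} A nonempty $R$ satisfies $\nu(R)\le\prod_{j\in R,\,j\ne\max R}\omega_j$. If $\nu(R)>0$, its elements other than $\max R$ lie in $(\theta(a+1),b/\gamma]$. This range is covered by $L=\lfloor\log_\rho(b/(a+1))\rfloor$ consecutive intervals of the form $(x,\rho x]$, each containing at most one element of $R$. Such an interval contains at most $(\rho-1)x+1$ integers, so the sum of $\omega_j$ over it is at most $2$. There are at most $m$ choices of $\max R$. Hence
\[
W\le1+mK(1+2K)^L\le1+mK\big(b/(a+1)\big)^\kappa .
\]

\emph{Bound on the energy.} For any $Q\subseteq[m]$,
\begin{equation}\label{resets}
\sum_{y\in\C}(f(y)-f(y^Q))^2\le\frac{K^{|Q|}}{K-1}\,\En_\C(f).
\end{equation}
Indeed, reset the elements $t_1,t_2,\dots$ of $Q$ one at a time. The first $i-1$ resets form a map from $\C$ to $\C$ that is at most $K^{i-1}$-to-one. So the $i$-th increment has squared $\ell^2$ norm at most $K^{i-1}\sum_{y\in\C}(f(y)-f(y^{t_i}))^2$. The triangle and Cauchy--Schwarz inequalities then give \eqref{resets}.

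If $z,z'\in\C_{a,b}$ differ only at $t$, they coincide after resetting $R\cup R'\cup\{t\}$, for any $R$ and $R'$. By Jensen's inequality,
\[
\En_{\C_{a,b}}(\tilde f)\le2\sum_{(z,z')}\sum_{R,R'}\nu_z(R)\nu_{z'}(R')\big(f(z^R)-f(z^{R\cup R'\cup\{t\}})\big)^2,
\]
where the first sum is over ordered adjacent pairs. Fix $R$, $R'$ and $t$. Each $z$ has at most $K-1$ partners $z'$, and each $y\in\C$ equals $z^R$ for at most $K^{|R|}$ vectors $z$. By \eqref{resets} with $Q=R'\cup\{t\}$, these terms contribute at most $2\nu(R)\nu(R')K^{|R|+|R'|+1}\En_\C(f)$. Summing over $R$, $R'$ and $t$ gives $2mKW^2\En_\C(f)$.
\end{proof}

\end{document}
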